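\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hb}{\bar h}
\newcommand{\Sz}{\mathcal{H}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\title{Entropy Jump and Entropic Central Limit Theorem\\ for Independent Stationary Processes of Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
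\begin{document}
\maketitle

\noindent\textbf{Abstract}
Shannon stated the entropy power inequality for entropy rates of stationary signals. We find all its cases of equality, for independent real stationary sequences of finite variance whose sum has finite entropy rate. Either all summands but one have zero Kolmogorov--Sinai entropy, or each summand is a Gaussian process plus an independent zero-entropy process and the Gaussian parts have proportional spectral densities. No ergodicity, mixing or Poincar\'e condition is assumed. We also find the limit of the entropy rate of normalized sums of independent copies of a finite-variance stationary sequence, provided that this rate is eventually finite. In that case the relative entropy rate to the Gaussian tends to zero exactly when the Pinsker component of the sequence has singular spectrum. Under three uniformity conditions we obtain a limit theorem for non-identically distributed summands and a uniform lower bound for the entropy jump.

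\section{Introduction}

\begin{definition}
A \emph{process} is a real sequence $X_k=X_0\circ T^k$, $k\in\Z$, with $\E X_0^2<\infty$, where $T$ is an invertible measure-preserving map of a standard probability space. Write $X_{1:N}=(X_1,\dots,X_N)$ and let $h$ be differential entropy, with $h=-\infty$ when there is no density. The entropy rate of $X$ is
$$\hb(X):=\lim_{N\to\infty}\frac{h(X_{1:N})}{N}=\inf_N\frac{h(X_{1:N})}{N}\in[-\infty,\infty).$$
\end{definition}

Ergodicity is not assumed. Independent processes are realized on a product space, and $\|\cdot\|$ is the $L^2$ norm. We write $\sigma(X)$ for the $\sigma$-field of the whole sequence, modulo null sets, and call a $\sigma(X)$-measurable process a \emph{factor} of $X$. Spectral densities are taken with respect to $d\omega/2\pi$, and
$$\Sz(f):=\frac1{4\pi}\int_{-\pi}^{\pi}\ln\big(2\pi e f(\omega)\big)\,d\omega .$$
Let $f$ be the density of the absolutely continuous part of the spectral measure of $X$. By the Kolmogorov--Szeg\H{o} formula, $\hb(X)\le\Sz(f)$, with equality when $X$ is Gaussian.

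\begin{definition}
A process $A$ has \emph{zero entropy} if its Kolmogorov--Sinai entropy vanishes, that is, if every finite-valued factor $\xi$ of $A$ has Shannon entropy $H(\xi_{1:N})=o(N)$. The \emph{Pinsker $\sigma$-field} $\Pi_X$ is generated by all zero-entropy factors of $X$.
\end{definition}

Every $\Pi_X$-measurable process has zero entropy, and so does a finite sum of zero-entropy processes \cite{Rokhlin}.

\begin{definition}
A process is \emph{quasi-Gaussian with spectrum $f$} if it has the law of $\Gamma+A$, where $\Gamma$ is a centered Gaussian process with spectral measure $f\,d\omega/2\pi$, and $A$ is an independent process of zero entropy. We allow $f=0$.
\end{definition}

Shannon (1948) \cite[Theorem 15]{Shannon} formulated the Entropy Power Inequality (EPI) for the entropy per degree of freedom of stationary signals. For independent processes it reads
\begin{equation}\label{EPI}
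e^{2\hb(X^1+\dots+X^m)}\ge e^{2\hb(X^1)}+\dots+e^{2\hb(X^m)}.
\end{equation}
Its linear form, for finite entropy rates, is the Entropy Jump Inequality (EJI)
\begin{equation}\label{EJI}
\Delta_\lambda(X,Y):=\hb(\sqrt\lambda X+\sqrt\mu Y)-\lambda\hb(X)-\mu\hb(Y)\ge0,\qquad 0<\lambda<1,\quad\mu=1-\lambda .
\end{equation}
Both follow from the inequalities in $\R^N$ \cite{Stam,DCT}, whose extremizers are Gaussian. The description of the extremizers does not pass to the limit, because equality for rates only says that the deficit in dimension $N$ is $o(N)$.

Carlen and Soffer (1991) \cite{CS} proved a uniform positive jump in fixed dimension. Ball, Barthe and Naor (2003) \cite{BBN} and Johnson and Barron (2004) \cite{JB} made it explicit under a Poincar\'e inequality. Yao and Yuan (2024) \cite{YY} used the projection method of \cite{JB} for two random variables with different laws. They bounded the jump below by a multiple of
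\begin{equation}\label{bracket}
\frac12\ln\Big(2\pi e\,\frac{\sigma_X^2+\sigma_Y^2}{2}\Big)-\frac{h(X)+h(Y)}2,
\end{equation}
and deduced a central limit theorem for independent sums. Their paper is our starting point. In that method the Poincar\'e inequality turns a score with nearly constant derivative into a nearly linear score. We ask what else the score of a process can contain when this inequality is absent.

Recent results on equality and stability without moment conditions, by Gavalakis and Kontoyiannis (2025) \cite{GK} and El Fartass, Gavalakis and Kontoyiannis (2026) \cite{EGK}, concern a fixed dimension. The dimension-free estimates in \cite{BN,EM,DF} assume log-concavity or a Poincar\'e inequality. Two other works are close in spirit. Eldan, Lehec and Shenfeld (2020) \cite{ELS} related near-equality in the logarithmic Sobolev inequality to Gaussian mixtures, and Lindenstrauss, Meiri and Peres (1999) \cite{LMP} studied the growth of dynamical entropy under convolution in compact groups. To our knowledge, neither the equality cases of \eqref{EPI} nor the analogue for rates of Barron's theorem \cite{Barron} has been determined. We prove the following.

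\begin{enumerate}
\item If the sum has finite entropy rate, equality holds in \eqref{EPI} if and only if all summands but one have zero entropy, or all summands are quasi-Gaussian with proportional spectra (Theorems \ref{zerojump} and \ref{equality}).
\item Let $S_n$ be the normalized sum of $n$ independent copies of $X$, and suppose that some $\hb(S_n)$ is finite. Then
$$\hb(S_n)\uparrow\Sz(f),\qquad f=\text{the spectral density of }X-\E[X|\Pi_X].$$
Once the rate is finite, each step is strict unless $X$ is quasi-Gaussian (Theorem \ref{iid}).
\item Under uniform tail, regularity and smoothness conditions, the limit theorem holds for non-identically distributed summands, and the jump $\Delta_{1/2}$ controls the analogue of \eqref{bracket} (Theorem \ref{array} and Corollary \ref{uniform}).
\end{enumerate}

The main idea is a comparison of noise levels. Equality in the Fisher information inequality at one noise level forces $X$ to be Gaussian plus a process that can be read exactly from the noisy observation. The same equality shows that this process can still be read at a strictly higher noise level. By iteration it can be read at every level, and then its entropy must be zero.

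\section{Fisher Information Inequalities for Convolution of Processes}

We first recall the finite-dimensional tools. Let $J$ denote Fisher information.

\begin{proposition}[\cite{Stam,Barron,DCT}]\label{classical}
Let $\xi$ be a random vector of finite variance and $g$ an independent standard Gaussian vector. Then $h(\xi+\sqrt tg)\downarrow h(\xi)$ as $t\downarrow0$, and
$$\frac d{dt}h(\xi+\sqrt tg)=\frac12J(\xi+\sqrt tg)=\frac1{2t}\,\E\big|\E[g\,|\,\xi+\sqrt tg]\big|^2,\qquad t>0 .$$
For independent vectors $\xi^i$ and $\sum a_i^2=1$, one has $J(\sum a_i\xi^i)\le\sum a_i^2J(\xi^i)$.
\end{proposition}

Throughout, $G$ and $G'$ are i.i.d.\ standard Gaussian sequences, independent of each other and of the processes to which they are added.

\begin{definition}
For $t>0$ put $X^t=X+\sqrt tG$ and $\eta^X_k=\E[G_k|\sigma(X^t)]$. A factor $A$ of $X$ is \emph{recoverable at level $t$} if it is $\sigma(X^t)$-measurable.
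\end{definition}

The process $-\eta^X/\sqrt t$ plays the role of the score of $X^t$. We will use the elementary fact that
\begin{equation}\label{drop}
\text{if $\xi$ is $\sigma(R,R')$-measurable and $R'$ is independent of $(\xi,R)$, then $\xi$ is $\sigma(R)$-measurable.}
\end{equation}
Since one can always add more noise, \eqref{drop} shows that a factor recoverable at level $t$ is recoverable at every lower level.

Fix independent processes $X,Y$ and $\lambda\in(0,1)$. Put
$$V=\sqrt\lambda X+\sqrt\mu Y,\qquad G''=\sqrt\lambda G+\sqrt\mu G',\qquad Y^t=Y+\sqrt tG',\qquad V^t=V+\sqrt tG'',$$
and define $\eta^Y,\eta^V$ with the noises $G',G''$. We also write $X^0=X$ and $Y^0=Y$.

\begin{proposition}\label{integral}
Let $s\ge0$. If $s=0$, assume that $\hb(X)$ and $\hb(Y)$ are finite. Then
$$\Delta_\lambda(X^s,Y^s)\ge\int_s^\infty\big\|\sqrt\lambda\,\eta^X_0+\sqrt\mu\,\eta^Y_0-\eta^V_0\big\|^2\,\frac{dt}{2t}.$$
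\end{proposition}

\pf Let $\eta^{X,N}=\E[G_{1:N}|X^t_{1:N}]$, and similarly for $Y$ and $V$. The vector $\sqrt\lambda\eta^{X,N}+\sqrt\mu\eta^{Y,N}$ equals $\E[G''_{1:N}|X^t_{1:N},Y^t_{1:N}]$, so its conditional expectation given $V^t_{1:N}$ is $\eta^{V,N}$. By Pythagoras and Proposition \ref{classical}, the nonnegative function
$$d_N(t)=h(V^t_{1:N})-\lambda h(X^t_{1:N})-\mu h(Y^t_{1:N})$$
satisfies
$$-d_N'(t)=\frac1{2t}\,\E\big|\sqrt\lambda\eta^{X,N}+\sqrt\mu\eta^{Y,N}-\eta^{V,N}\big|^2,\qquad \int_s^\infty-d_N'(t)\,dt\le d_N(s).$$
For $L<k\le N-L$ we have $\|\eta^{X,N}_k-\eta^X_k\|\le\|\E[G_0|X^t_{-L:L}]-\eta^X_0\|$, which tends to $0$ as $L\to\infty$ by martingale convergence. The same holds for $Y$ and $V$. Thus $-d_N'(t)/N$ converges to the integrand in the statement, and Fatou's lemma gives the result. \e

The next proposition describes what happens when the integrand vanishes at a single point.

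\begin{proposition}\label{structure}
Suppose that, for some $t>0$,
\begin{equation}\label{additive}
\sqrt\lambda\,\eta^X_0+\sqrt\mu\,\eta^Y_0=\eta^V_0\quad a.s.
\end{equation}
Then $X=\Gamma+A$ and $Y=\Gamma'+A'$, where
\begin{enumerate}
\item $\Gamma,A$ are independent factors of $X$, and $\Gamma',A'$ are independent factors of $Y$;
\item $\Gamma,\Gamma'$ are centered Gaussian processes with the same absolutely continuous spectral measure;
\item $A$ is recoverable at level $t/\lambda$, and $A'$ is recoverable at level $t/\mu$.
\end{enumerate}
\end{proposition}
\pf See Section \ref{proofs}. \e

\section{Entropy Jump}

We begin by showing that zero-entropy processes do not affect the entropy rate. Part (a) below is a form of the Wasserstein continuity of smoothed entropy; compare Polyanskiy and Wu (2016) \cite{PoW}.

\begin{lemma}\label{continuity}
Let $W,W',A$ be processes on the same space, not necessarily independent.
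\begin{enumerate}
\item[(a)] If $\delta=\|W_0-W_0'\|$ and $t>0$, then
$|\hb(W+\sqrt tG)-\hb(W'+\sqrt tG)|\le\delta/\sqrt t+\delta^2/(2t)$.
\item[(b)] $\hb(W+\sqrt tG)\downarrow\hb(W)$ as $t\downarrow0$.
\item[(c)] If $A$ has zero entropy, then $\hb(W+A)=\hb(W)$.
\end{enumerate}
\end{lemma}

\pf (a) Let $y=(W+\sqrt tG)_{1:N}$ and $y'=(W'+\sqrt tG)_{1:N}$, and let $q$ be the density of $y$. We have
$$\nabla^2(-\ln q)(y)=t^{-1}I-t^{-2}\mathrm{Cov}(W_{1:N}|y)\preceq t^{-1}I,\qquad \E|\nabla\ln q(y)|^2\le N/t .$$
Taylor's formula and the Cauchy--Schwarz inequality give
$$h(y')\le-\E\ln q(y')\le h(y)+N\delta/\sqrt t+N\delta^2/(2t).$$
Divide by $N$, and then exchange $W$ and $W'$.

(b) Use Proposition \ref{classical} and interchange the infima over $t$ and $N$.

(c) Choose a finite-valued factor $\xi$ of $A$ with $\|A_0-\xi_0\|\le\delta$. The entropies of $y$ and $y+\xi_{1:N}$ agree after conditioning on $\xi_{1:N}$, and this conditioning lowers each of them by at most $H(\xi_{1:N})=o(N)$. Hence $\hb(W+\xi+\sqrt tG)=\hb(W+\sqrt tG)$. Let $\delta\to0$ using (a), and then $t\to0$ using (b). \e

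For a bounded even real Borel function $u$ on $[-\pi,\pi]$, let $u(T)$ be the filter with frequency response $u$, defined on $L^2$ by the spectral theorem. It maps factors of a process to factors of that process, and multiplies spectral measures by $u^2$. It is injective if $u>0$ everywhere.

\begin{lemma}\label{unique}
Fix $t>0$. There is at most one decomposition $X=\Gamma+A$ into independent factors such that $\Gamma$ is centered Gaussian with absolutely continuous spectrum and $A$ is recoverable at level $t$.
\end{lemma}

\pf Let $f$ be the spectral density of $\Gamma$, and put $u=\sqrt t/(f+t)$. Recoverability gives $\sigma(X^t)=\sigma(\Gamma+\sqrt tG,A)$, and $A$ is independent of $(\Gamma,G)$. Therefore $\eta^X$ is given by the Wiener filter:
$$\eta^X=u(T)(\Gamma+\sqrt tG).$$
Its spectral density $t/(f+t)$ determines $f$. Then $\E[\eta^X|\sigma(X)]=u(T)\Gamma$ determines $\Gamma$. \e

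\begin{lemma}\label{alllevels}
A factor $A$ of $X$ that is recoverable at every level has zero entropy.
\end{lemma}

\pf Let $\xi$ be a finite-valued factor of $A$, and fix $t$. Since $\xi_0$ is $\sigma(X^t)$-measurable, $H(\xi_0|X^t_{-L:L})\to0$ as $L\to\infty$. Hence $H(\xi_{1:N}|X^t_{1:N})=o(N)$. Since $\xi$ is a function of $X$,
$$H(\xi_{1:N})\le I(X;X^t_{1:N})+o(N)\le\frac N2\ln\Big(1+\frac{\V(X_0)}t\Big)+o(N).$$
Divide by $N$, let $N\to\infty$, and then let $t\to\infty$. \e

We can now prove the main theorem. The version with $s>0$ also covers band-limited and discrete-valued processes.

\begin{theorem}\label{zerojump}
Let $X,Y$ be independent processes, $0<\lambda<1$ and $s\ge0$. If $s=0$, assume that $\hb(X)$ and $\hb(Y)$ are finite. Then
$$\Delta_\lambda(X^s,Y^s)=0$$
if and only if $X$ and $Y$ are quasi-Gaussian with the same spectrum. In that case the Gaussian and zero-entropy parts can be taken to be factors of $X$ and $Y$.
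\end{theorem}

\pf If both processes are quasi-Gaussian with spectrum $f$, then $X^s$, $Y^s$ and $V^s$ all have entropy rate $\Sz(f+s)$ by Lemma \ref{continuity}(c). So the jump is zero.

Conversely, suppose that the jump is zero. By Proposition \ref{integral}, \eqref{additive} holds for almost every $t>s$. Put $\theta=\min\{1/\lambda,1/\mu\}>1$. Choose levels $t_1<t_2<\cdots$ at which \eqref{additive} holds, with
$$\sqrt\theta\,t_j\le t_{j+1}\le\theta t_j .$$
Let $X=\Gamma^{(j)}+A^{(j)}$ be the decomposition given by Proposition \ref{structure} at level $t_j$. Both $A^{(j)}$ and $A^{(j+1)}$ are recoverable at level $t_{j+1}$, so they coincide by Lemma \ref{unique}. Since $t_j\to\infty$, the factor $A^{(1)}$ is recoverable at every level. By Lemma \ref{alllevels} it has zero entropy.

The same argument applies to $Y$. The two Gaussian parts have the same spectral density by Proposition \ref{structure} at level $t_1$. \e

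\begin{remark}
Suppose in addition that $\E[X_0|\Pi_X]$ is constant, as it is when the past tail of $X$ is trivial. Since $A$ is $\Pi_X$-measurable and $A_0=\E[X_0|\sigma(A)]$, it is constant too. Thus a non-Gaussian process of this kind has a strictly positive jump against every $Y$ allowed in the theorem.
\end{remark}

\begin{remark}\label{chirp}
The zero-entropy part cannot be omitted, even for ergodic processes with a flat spectrum. Let $\beta$ be irrational, let $x,y$ be independent and uniform on $[0,1]$, and put
$$A_k=\sqrt2\cos2\pi(\beta k^2+kx+y).$$
This process comes from the skew shift $(x,y)\mapsto(x+2\beta,\,y+x+\beta)$, which is ergodic and has zero entropy. It satisfies $\E A_kA_l=\mathbf 1_{k=l}$. The process $X=A+G$ is ergodic and non-Gaussian, its spectral density is $2$, and its jump against an independent copy is zero.
\end{remark}

Shannon used \eqref{EPI} to bound the capacity of a channel with non-Gaussian noise \cite[Theorem 18]{Shannon}. We can say when his lower bound is attained.

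\begin{corollary}
Let $\hb(X)$ be finite, $N_X=e^{2\hb(X)}/(2\pi e)$ and $P>0$. Let $C(P)$ be the supremum of $\hb(X+Y)-\hb(X)$ over independent processes $Y$ with $\E Y_0^2\le P$. Then $C(P)=\frac12\ln(1+P/N_X)$ if and only if $X$ is quasi-Gaussian with constant spectrum.
\end{corollary}

\pf For two independent processes with finite entropy rates,
\begin{equation}\label{scaling}
\hb(X+Y)-\frac12\ln\big(e^{2\hb(X)}+e^{2\hb(Y)}\big)=\Delta_\lambda\Big(\frac X{\sqrt\lambda},\frac Y{\sqrt\mu}\Big),\qquad\lambda=\frac{e^{2\hb(X)}}{e^{2\hb(X)}+e^{2\hb(Y)}}.
\end{equation}
If $C(P)$ has the stated value, then \eqref{scaling} vanishes for $Y=\sqrt PG$, and Theorem \ref{zerojump} applies. Conversely, a constant spectrum must equal $N_X$. Then $\hb(X+Y)=\hb(\Gamma+Y)\le\Sz(N_X+P)$, with equality for $Y=\sqrt PG$. \e

The last lemma of this section says that a small jump stays small under doubling. The rotation used in its proof is familiar from arguments for Gaussian optimality, for example Geng and Nair (2014) \cite{GN}.

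\begin{lemma}\label{doubling}
Let $X,Y$ be independent with finite entropy rates, and let $V,V'$ be independent copies of $(X+Y)/\sqrt2$. Then $\Delta_{1/2}(V,V')\le2\Delta_{1/2}(X,Y)$.
\end{lemma}

\pf Restrict all processes to the window $1:N$, and let $(X',Y')$ be an independent copy of $(X,Y)$. The jump of the two vectors $(X,Y')$ and $(Y,X')$ is twice the jump of $X$ and $Y$. Apply the orthogonal map $(u,v)\mapsto(u+v,u-v)/\sqrt2$ to both vectors, and call the results $(P,Q)$ and $(P',Q')$. The jump is unchanged, and $P,P'$ are independent copies of $V$. By the chain rule, this jump equals the jump of $P,P'$ plus
$$h\Big(\frac{Q+Q'}{\sqrt2}\,\Big|\,P+P'\Big)-\frac{h(Q|P)+h(Q'|P')}2 .$$
The last expression is nonnegative: condition further on $(P,P')$ and use the EJI in $\R^N$. Divide by $N$ and let $N\to\infty$. \e

\section{Central Limit Theorem for Independent Sum of Processes}

We use the martingale decomposition of Gordin (1969) \cite{Gordin}. The regularity condition below is the one used by Peligrad and Wu (2010) \cite{PW} for Fourier sums along the time axis.

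\begin{definition}
A process $W$ is \emph{regular} if there is an increasing family of $\sigma$-fields $\mathcal A_k=T^{-k}\mathcal A_0$ such that
$$W_0=\sum_{k\in\Z}P_kW_0\ \text{ in }L^2,\qquad P_k=\E[\,\cdot\,|\mathcal A_k]-\E[\,\cdot\,|\mathcal A_{k-1}].$$
We write $W^{[L]}$ for the process with $W^{[L]}_0=\sum_{|k|\le L}P_kW_0$.
\end{definition}

A regular process is centered. A sum of independent regular processes is regular for the product filtration. The process $W^{[L]}$ has finitely many nonzero covariances, and by the Cauchy--Schwarz inequality the spectral measures satisfy
\begin{equation}\label{tv}
\|\nu_W-\nu_{W^{[L]}}\|_{\rm TV}\le2\|W_0\|\,\|W_0-W_0^{[L]}\|.
\end{equation}
Hence a regular process has absolutely continuous spectrum.

\begin{theorem}[Rokhlin--Sinai \cite{RS,Rokhlin}]
For every process $X$ there is an increasing family $\mathcal A_k=T^{-k}\mathcal A_0$ with $\bigvee_k\mathcal A_k=\sigma(X)$ and $\bigcap_k\mathcal A_k=\Pi_X$.
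\end{theorem}

By martingale convergence, every process therefore has a decomposition
\begin{equation}\label{decomposition}
X=W+A,\qquad W\text{ regular},\quad A\text{ of zero entropy},
\end{equation}
namely $A=\E[X|\Pi_X]$. Below, any decomposition of the form \eqref{decomposition} may be used. The two parts need not be independent.

\begin{proposition}\label{coupling}
Let $\mathcal W$ be a family of regular processes, each with a chosen filtration. Suppose that $\{W_0^2:W\in\mathcal W\}$ is uniformly integrable and that $\delta_L:=\sup_{\mathcal W}\|W_0-W_0^{[L]}\|\to0$. For independent copies $W^1,\dots,W^n$ of members of $\mathcal W$, with spectral densities $f_i$, put $\bar W=n^{-1/2}\sum_iW^i$ and $\bar f=n^{-1}\sum_if_i$. Then for each $t>0$,
$$\hb(\bar W+\sqrt tG)-\Sz(\bar f+t)\to0,\qquad n\to\infty,$$
uniformly in the choice of $W^1,\dots,W^n$.
\end{proposition}
\pf See Section \ref{proofs}. \e

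\begin{theorem}\label{array}
Let $\mathcal C$ be a class of processes with finite entropy rates, each with a chosen decomposition \eqref{decomposition}, and let $f_X$ be the spectral density of the regular part of $X$. Assume:
\begin{enumerate}
\item Uniform tail condition: the variables $W_0^2$ are uniformly integrable;
\item Uniform regularity condition: $\sup_{\mathcal C}\|W_0-W_0^{[L]}\|\to0$ as $L\to\infty$;
\item Uniform smoothness condition: $\kappa(t):=\sup_{\mathcal C}[\hb(X+\sqrt tG)-\hb(X)]\to0$ as $t\to0$.
\end{enumerate}
Then there are numbers $r_n\to0$, depending only on $\mathcal C$, such that for all independent $X^1,\dots,X^n$ with laws in $\mathcal C$,
$$0\le\Sz\Big(\frac1n\sum_{i=1}^nf_{X^i}\Big)-\hb\Big(\frac{X^1+\dots+X^n}{\sqrt n}\Big)\le r_n .$$
\end{theorem}

\pf Let $S_n$ be the normalized sum. By Lemma \ref{continuity}(c), $\hb(S_n)=\hb(\bar W)\le\Sz(\bar f)$. Integrating the Fisher information inequality of Proposition \ref{classical} over $(0,t)$, and passing to rates, gives
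$$\hb(S_n+\sqrt tG)-\hb(S_n)\le\kappa(t).$$
Together with Lemma \ref{continuity}(c) and Proposition \ref{coupling}, this yields
$$\hb(S_n)\ge\hb(\bar W+\sqrt tG)-\kappa(t)\ge\Sz(\bar f)-\kappa(t)-o(1),$$
uniformly in the summands. Let $n\to\infty$ and then $t\to0$. \e

Condition 3 holds if $J(X_{1:N})\le J_0N$ for all $N$ throughout the class. For i.i.d.\ sequences Condition 2 is automatic. So the following corollary is a version for processes of the uniform jump in \cite{CS}. Its left side is the analogue of \eqref{bracket}.

\begin{corollary}\label{uniform}
Under the conditions of Theorem \ref{array}, for independent $X,Y$ with laws in $\mathcal C$ and every $k\ge1$,
$$\Sz\Big(\frac{f_X+f_Y}2\Big)-\frac{\hb(X)+\hb(Y)}2\le(2^k-1)\,\Delta_{1/2}(X,Y)+r_{2^k}.$$
In particular, if the left side is at least $\varepsilon>0$, then $\Delta_{1/2}(X,Y)\ge\delta(\varepsilon,\mathcal C)>0$.
\end{corollary}

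\pf Let $V^{(j)}$ be the normalized sum of $2^{j-1}$ copies of $X$ and $2^{j-1}$ copies of $Y$. Lemma \ref{doubling} and induction give $\hb(V^{(j+1)})-\hb(V^{(j)})\le2^j\Delta_{1/2}(X,Y)$. Hence
$$\hb(V^{(k)})-\tfrac12\big(\hb(X)+\hb(Y)\big)\le(2^k-1)\Delta_{1/2}(X,Y).$$
Apply Theorem \ref{array} to $V^{(k)}$. For the last assertion choose $k$ with $r_{2^k}\le\varepsilon/2$. \e

\begin{remark}
Condition 2 cannot be dropped. Concatenate independent, uniformly chosen rows of a Hadamard matrix of order $M$, each with an independent random sign, and shift by a uniform phase. This gives an uncorrelated $\pm1$ process $B$ with Shannon entropy rate at most $\epsilon_M=\ln(2M)/M$. The processes $X=B+G$ are regular with $f_X=2$, and they satisfy Conditions 1 and 3 uniformly in $M$. Yet $\Sz(2)-\hb(X)\ge\frac12\ln2-\epsilon_M$, while the jump against an independent copy is at most $2\epsilon_M$.
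\end{remark}

For identically distributed summands no uniformity condition is needed. We use the monotonicity theorem of Artstein, Ball, Barthe and Naor (2004) in the following form.

\begin{lemma}[\cite{ABBN}]\label{abbn}
Let $s_n$ be the normalized sum of $n$ independent copies of a random vector $\xi$ of finite variance. Let $\gamma$ be an independent centered Gaussian vector, possibly degenerate. If $h(s_n)>-\infty$, then
$$0\le h(s_{n+1}+\gamma)-h(s_n+\gamma)\le h(s_{n+1})-h(s_n).$$
\end{lemma}

\pf The first inequality is monotonicity of entropy for $\xi+\gamma$. For the second, by Proposition \ref{classical} we may first add a small nondegenerate Gaussian noise to $\xi$.

The score of a sum of $n+1$ terms is the conditional expectation of the average of the $n+1$ leave-one-out scores. The variance drop lemma of \cite{ABBN} says that $\|\sum_j\theta_j\|^2\le n\sum_j\|\theta_j\|^2$ when the $\theta_j$ are centered and $\theta_j$ does not depend on the $j$th term. Applied in each direction, it shows that the Fisher matrices satisfy $\mathbf J(s_{n+1})\preceq\mathbf J(s_n)$. Use this for $\xi+\sqrt u\gamma$ in de Bruijn's identity
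$$h(s_k+\gamma)-h(s_k)=\frac12\int_0^1\mathrm{tr}\big(\mathrm{Cov}(\gamma)\,\mathbf J(s_k+\sqrt u\gamma)\big)\,du,\qquad k=n,n+1 .$$
Subtracting the two identities gives the claim. \e

\begin{theorem}\label{iid}
Let $X=W+A$ be as in \eqref{decomposition}, for instance with $A=\E[X|\Pi_X]$, and let $f$ be the spectral density of $W$. Let $S_n$ be the normalized sum of $n$ independent copies of $X$, and suppose that $\hb(S_{n_0})>-\infty$ for some $n_0$. Then
$$\hb(S_n)\uparrow\Sz(f),\qquad n\to\infty .$$
If $X$ is quasi-Gaussian, the sequence is constant. Otherwise $\hb(S_{n+1})>\hb(S_n)$ for every $n\ge n_0$.
\end{theorem}

\pf Put $h_n=\hb(S_n)$, and let $\bar W_{(n)}$ be the normalized sum of the regular parts. By Lemma \ref{continuity}(c), $h_n=\hb(\bar W_{(n)})\le\Sz(f)$. By Lemma \ref{abbn}, $h_n$ is nondecreasing, and for $n\ge n_0$,
$$\hb(S_n+\sqrt tG)-h_n\le\hb(S_{n_0}+\sqrt tG)-h_{n_0}.$$
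As $n\to\infty$, the first term tends to $\Sz(f+t)$ by Proposition \ref{coupling}. As $t\to0$, the right side tends to $0$ by Lemma \ref{continuity}(b). This proves $h_n\uparrow\Sz(f)$. If $X$ is quasi-Gaussian, $h_n$ is constant by Lemma \ref{continuity}(c).

Next we show that
\begin{equation}\label{tensor}
h_{m(n+1)}-h_{mn}\le m\,(h_{n+1}-h_n),\qquad m\ge1,\quad n\ge n_0 .
\end{equation}
Take $m$ independent copies of $X_{1:N}$ and combine them by an orthogonal $m\times m$ matrix whose first row is $(m^{-1/2},\dots,m^{-1/2})$. Call the result $\xi=(P,Q)$, where $P\in\R^N$ is the first block. The normalized sum $s_k=(\bar P,\bar Q)$ of $k$ copies of $\xi$ has entropy $m\,h((S_k)_{1:N})$, and $\bar P$ has the law of $(S_{mk})_{1:N}$. Let $\gamma=(0,\sqrt ug)$ with $g$ standard Gaussian. Then
$$0\le h(s_k+\gamma)-h(\bar P)-h(\sqrt ug)\le\frac{\E|\bar Q|^2}{2u}.$$
Apply Lemma \ref{abbn}, let $u\to\infty$, divide by $N$, and let $N\to\infty$. This gives \eqref{tensor}.

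Now suppose that $h_{n+1}=h_n$ for some $n\ge n_0$. By \eqref{tensor} and monotonicity, $h_k$ is constant on each interval $[mn,m(n+1)]$. Consecutive intervals meet when $m\ge n$, so $h_{n^2}=\Sz(f)$. Thus $Z=\bar W_{(n^2)}$ has spectral density $f$ and entropy rate $\Sz(f)>-\infty$.

We check that $Z$ is Gaussian. Let $\epsilon^{(p)}$ be the error of the best linear prediction of $Z_0$ from $Z_{-p:-1}$, with variance $v_p$. By the Szeg\H{o} formula $v_p\downarrow v$, where $\frac12\ln(2\pi ev)=\Sz(f)$. Since $h(Z_0|Z_{-p:-1})\ge\hb(Z)$,
$$\E\,\KL\big(\mathrm{Law}(\epsilon^{(p)}|Z_{-p:-1})\,\big\|\,\mathcal N(0,v_p)\big)\le\tfrac12\ln(v_p/v)\to0 .$$
By Pinsker's inequality, the linear innovation $\lim_p\epsilon^{(p)}$ is Gaussian and independent of the past. So the innovations of $Z$ are i.i.d.\ Gaussian. The spectrum of $Z$ is absolutely continuous with integrable logarithm, so $Z$ lies in their closed linear span by the Wold decomposition. Hence $Z$ is Gaussian.

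By Cram\'er's decomposition theorem, $W$ is Gaussian too. Then $h_1=h_2=\Sz(f)$ by Lemma \ref{continuity}(c), and Theorem \ref{zerojump} shows that $X$ is quasi-Gaussian. \e

Let $\bar D(S_n)$ be the limit, as $N\to\infty$, of $N^{-1}$ times the relative entropy of $(S_n)_{1:N}$ with respect to the Gaussian law with the same mean and covariance.

\begin{corollary}
Under the conditions of Theorem \ref{iid}, take $A=\E[X|\Pi_X]$, and let $a$ be the density of the absolutely continuous part of its spectral measure. Then
$$\lim_{n\to\infty}\bar D(S_n)=\frac1{4\pi}\int_{-\pi}^\pi\ln\Big(1+\frac{a(\omega)}{f(\omega)}\Big)d\omega .$$
Thus $\bar D(S_n)\to0$ if and only if $\E[X|\Pi_X]$ has singular spectral measure.
\end{corollary}

\pf The processes $W$ and $A$ are uncorrelated at all lags, so $\bar D(S_n)=\Sz(f+a)-\hb(S_n)$. Apply Theorem \ref{iid}, noting that $f>0$ almost everywhere because $\Sz(f)$ is finite. \e

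For the ergodic process in Remark \ref{chirp}, $\bar D(S_n)=\frac12\ln2$ for every $n$.

The limit theorem also handles summands of entropy rate $-\infty$. This completes the description of equality in Shannon's inequality.

\begin{theorem}\label{equality}
Let $X^1,\dots,X^m$ be independent processes with $\hb(X^1+\dots+X^m)>-\infty$. Equality holds in \eqref{EPI} if and only if one of the following holds:
\begin{enumerate}
\item all the $X^i$ but one have zero entropy;
\item each $X^i$ is quasi-Gaussian with spectrum $c_if$, for one function $f$ and constants $c_i\ge0$.
\end{enumerate}
\end{theorem}

\pf Sufficiency follows from Lemma \ref{continuity}(c), which also shows that a zero-entropy process has $\hb=-\infty$.

Assume equality. Some summand, say $X=X^1$, has finite entropy rate. Fix $j\ne1$ and put $Y=X^j$. Applying \eqref{EPI} with $X+Y$ treated as one summand shows that
$$e^{2\hb(X+Y)}=e^{2\hb(X)}+e^{2\hb(Y)}.$$
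If $\hb(Y)$ is finite, then $X$ and $Y$ are quasi-Gaussian by \eqref{scaling} and Theorem \ref{zerojump}.

Suppose that $\hb(Y)=-\infty$. Then $\hb(X+Y)=\hb(X)$, that is, $I(Y_{1:N};(X+Y)_{1:N})=o(N)$. Let $S_n^X,S_n^Y$ be the normalized sums of $n$ copies. By data processing,
$$I\big((S^Y_n)_{1:N};(S^X_n+S^Y_n)_{1:N}\big)\le n\,I\big(Y_{1:N};(X+Y)_{1:N}\big)=o(N).$$
Hence $\hb(S_n^X+S_n^Y)=\hb(S_n^X)$ for every $n$. Decompose $X$ and $Y$ as in \eqref{decomposition}, with regular parts of spectral densities $f_X$ and $f_Y$. Adding these gives a decomposition of $X+Y$. Theorem \ref{iid} now yields $\Sz(f_X+f_Y)=\Sz(f_X)>-\infty$, so $f_Y=0$ almost everywhere. The regular part of $Y$ vanishes, and $Y$ has zero entropy.

Consequently, if the first alternative fails, all summands are quasi-Gaussian. Their spectra $f_i$ either vanish or have $\Sz(f_i)$ finite. For the nonzero ones put $\lambda_i=e^{2\Sz(f_i)}/\sum_le^{2\Sz(f_l)}$. Equality in \eqref{EPI} becomes $\Sz(\sum_if_i)=\sum_i\lambda_i\Sz(f_i/\lambda_i)$. By strict concavity of the logarithm, the functions $f_i/\lambda_i$ agree almost everywhere. \e

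\section{Proofs of Propositions \ref{structure} and \ref{coupling}}\label{proofs}

\subsection{Preparation}

The projection step uses a Hermite expansion, an idea that goes back to Brown (1982) \cite{Brown}. We apply it to the noise alone, with the signal held fixed. This is why no Poincar\'e inequality for the signal is required.

\begin{lemma}\label{hermite}
Suppose that $F(\sqrt\lambda G+\sqrt\mu G')=\phi(G)+\psi(G')$ almost surely, where all three terms are square integrable. Then $F(G)=c+\sum_kb_kG_k$ for a constant $c$ and some $(b_k)\in\ell^2(\Z)$.
\end{lemma}

\pf Let $F=\sum_{m\ge0}F_m$ be the Wiener chaos expansion. Mehler's formula gives
$$\E[F_m(G'')|G]=\lambda^{m/2}F_m(G),\qquad \E[F_m(G'')|G']=\mu^{m/2}F_m(G').$$
Since $F(G'')$ is additive in $G$ and $G'$, its variance is the sum of the variances of its conditional expectations given $G$ and given $G'$. Hence
$$\sum_{m\ge1}(1-\lambda^m-\mu^m)\|F_m\|^2=0 .$$
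The coefficients are positive for $m\ge2$, so these components vanish. \e

\subsection{Proof of Proposition \ref{structure}}

We may assume that $X$ and $Y$ are centered, since constants can be put into $A$ and $A'$. Write $\eta=\eta^X$.

\medskip\noindent\emph{Step 1: the score is affine in the noise.}
Condition on $(X,Y)$. By \eqref{additive} and Lemma \ref{hermite},
$$\eta_0^V=c(X,Y)+\sum_kb_k(X,Y)\,G''_k .$$
Multiply \eqref{additive} by $G_k$, or by $G_k'$, and average over the noises. This gives
$$b_k(X,Y)=\E[\eta^X_0G_k|\sigma(X)]=\E[\eta^Y_0G'_k|\sigma(Y)].$$
As $X$ and $Y$ are independent, $b_k$ is deterministic. It equals $\E[\eta_0G_k]=\E[\eta_0\eta_k]$.

Conditional expectation given $\sigma(X^t)$ is a contraction that commutes with the shift. So the spectral measure of $\eta$ is dominated by that of $G$. It has an even density $b$ with $0\le b\le1$, whose Fourier coefficients are the $b_k$. If $u$ is the indicator of $\{b=0\}$, then
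$$0=\E\big[(u(T)\eta_0)\,X^t_0\big]=\E\big[(u(T)G_0)\,X^t_0\big]=\sqrt t\int u\,\frac{d\omega}{2\pi}.$$
We may therefore choose a version with $0<b\le1$ everywhere. Put $B=b(T)$. Averaging \eqref{additive} over one of the two noises gives
\begin{equation}\label{affine}
\eta^X=\alpha+BG,\qquad\eta^Y=\alpha'+BG',
\end{equation}
where $\alpha=\E[\eta^X|\sigma(X)]$ and $\alpha'=\E[\eta^Y|\sigma(Y)]$. Define
$$\tau:=BX-\sqrt t\,\alpha=BX^t-\sqrt t\,\eta^X,$$
and define $\tau'$ from $Y$ in the same way. The two expressions show that $\tau$ is a factor of $X$ and also a factor of $X^t$.

\medskip\noindent\emph{Step 2: $\alpha$ is Gaussian and independent of $\tau$.}
Fix a finitely supported real sequence $(w_k)$ and a bounded $\sigma(\tau)$-measurable variable $\Phi$. Put
$$z=\sum_kw_k\alpha_k,\qquad g_1=\sum_kw_k(BG)_k,\qquad g_2=\sum_kw_k(G-BG)_k,$$
$$v=\E g_1g_2=\int\Big|\sum_kw_ke^{ik\omega}\Big|^2b(1-b)\,\frac{d\omega}{2\pi}.$$
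By \eqref{affine}, $z+g_1=\sum_kw_k\eta_k$ is $\sigma(X^t)$-measurable, as is $\Phi$. Also $g_2-z=\sum_kw_k(G_k-\eta_k)$ has conditional mean zero given $\sigma(X^t)$. Hence for every real $r$,
$$\E\big[(g_2-z)\,\Phi\,e^{ir(z+g_1)}\big]=0 .$$
The Gaussian pair $(g_1,g_2)$ is independent of $(z,\Phi)$, and $\E[g_2e^{irg_1}]=irv\,\E e^{irg_1}$. Dividing by $\E e^{irg_1}$, we find that $\varphi(r)=\E[\Phi e^{irz}]$ satisfies $\varphi'(r)=-rv\varphi(r)$. Thus
$$\E[\Phi e^{irz}]=\E[\Phi]\,e^{-vr^2/2}.$$
So $\alpha$ is a centered Gaussian process with spectral density $b(1-b)$, independent of $\tau$.

\medskip\noindent\emph{Step 3: the decomposition.}
Since $BX=\sqrt t\alpha+\tau$ is an independent sum, the spectral measures satisfy
$$b^2\,d\nu_X=t\,b(1-b)\,\frac{d\omega}{2\pi}+d\nu_\tau .$$
Hence $b^{-2}$ is integrable against both terms on the right. The processes
$$\Gamma=\sqrt t\,B^{-1}\alpha,\qquad A=B^{-1}\tau$$
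are therefore well defined as $L^2$ limits of the filters $b^{-1}\mathbf 1_{\{b>\epsilon\}}$. They are independent factors of $X$, and $X=\Gamma+A$ because $B$ is injective. The process $\Gamma$ is centered Gaussian with spectral density $t(1-b)/b$. The same construction for $Y$ uses the same $b$, so $\Gamma'$ has the same spectral density.

\medskip\noindent\emph{Step 4: recovery at a higher noise level.}
By \eqref{additive},
$$\sqrt\lambda\,\tau+\sqrt\mu\,\tau'=BV^t-\sqrt t\,\eta^V,$$
which is a factor of $V^t$. Since $\tau'$ is a factor of $Y$, the process $\tau$ is measurable with respect to
$$\sigma(V^t,Y)=\sigma\big(X+\sqrt{t/\lambda}\,G'',\,Y\big).$$
Now $\tau$ is a factor of $X$, and $Y$ is independent of $(X,G'')$. By \eqref{drop}, $\tau$ is a factor of $X+\sqrt{t/\lambda}\,G''$. The sequence $G''$ is i.i.d.\ standard Gaussian and independent of $X$. Thus $\tau$, and with it $A$, is recoverable at level $t/\lambda$. By symmetry $A'$ is recoverable at level $t/\mu$. \e

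\subsection{Proof of Proposition \ref{coupling}}

We apply a conditional central limit theorem at each time step, and then couple one step at a time in the manner of Marton (1996) \cite{Marton}. For entropic versions of the conditional theorem, see Ma, Yao, Yuan and Zhang \cite{MYYZ}.

Fix $L$. For $W\in\mathcal W$ put
$$D_0=(P_0W_{-k})_{|k|\le L}\in\R^{2L+1},\qquad D_j=D_0\circ T^j .$$
This is a stationary sequence of vector martingale differences. Writing $D_j(k)$ for its $k$th coordinate, we have $W^{[L]}_j=\sum_{|k|\le L}D_{j+k}(k)$. The variables $|D_0|^2$ are uniformly integrable over $\mathcal W$.

Let $D^i$ be the sequence attached to $W^i$, and let $\mathcal F_j$ be the product filtration. Put $\tilde D_j=n^{-1/2}\sum_iD^i_j$ and $\Sigma_n=\mathrm{Cov}(\tilde D_0)$. With $\mathsf W_2$ the quadratic Wasserstein distance, we claim that
\begin{equation}\label{conditional}
\epsilon_n:=\E\,\mathsf W_2^2\big(\mathrm{Law}(\tilde D_0|\mathcal F_{-1}),\,\mathcal N(0,\Sigma_n)\big)\to0
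\end{equation}
uniformly in the summands. It is enough to prove this for an arbitrary choice of summands for each $n$.

Given $\mathcal F_{-1}$, the vectors $D^i_0$ are independent and centered. Their conditional covariance matrices $C^i$ are independent and uniformly integrable, so $n^{-1}\sum_iC^i-\Sigma_n\to0$ in $L^1$ by the weak law of large numbers. For each $\epsilon>0$, the conditional Lindeberg sum has expectation
$$\frac1n\sum_i\E\big[|D^i_0|^2;\,|D^i_0|>\epsilon\sqrt n\big]\to0 .$$
Every subsequence has a further subsequence along which $\Sigma_n$ converges and both convergences hold almost surely, for all rational $\epsilon$. Along it, the Lindeberg--Feller theorem gives almost sure weak convergence of the conditional laws, together with their second moments. So the distance in \eqref{conditional} tends to $0$ almost surely. Its square is at most $2n^{-1}\sum_i\mathrm{tr}\,C^i+2\,\mathrm{tr}\,\Sigma_n$, which is uniformly integrable. This proves \eqref{conditional}.

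Add an independent i.i.d.\ uniform sequence $(U_j)$. Choose an optimal coupling in \eqref{conditional} measurably \cite[Corollary 5.22]{Villani}, and use $U_0$ to realize its second coordinate $\gamma_0$. Put $\gamma_j=\gamma_0\circ T^j$. Given $\mathcal F_{j-1}$ and $(U_l)_{l<j}$, the vector $\gamma_j$ has law $\mathcal N(0,\Sigma_n)$, and all earlier $\gamma_l$ are known. Hence the $\gamma_j$ are i.i.d.\ Gaussian, and $\E|\tilde D_j-\gamma_j|^2=\epsilon_n$.

The Gaussian process $\Gamma_j=\sum_{|k|\le L}\gamma_{j+k}(k)$ has the same covariances as $n^{-1/2}\sum_i(W^i)^{[L]}$. Call its spectral density $\bar f_L$. The truncation errors of the $W^i$ are independent and centered, so
$$\|\bar W_0-\Gamma_0\|\le\delta:=\delta_L+(2L+1)\sqrt{\epsilon_n}.$$
Let $M=\sup_{\mathcal W}\|W_0\|$. By \eqref{tv}, $|\Sz(\bar f+t)-\Sz(\bar f_L+t)|\le M\delta_L/t$. Since $\hb(\Gamma+\sqrt tG)=\Sz(\bar f_L+t)$, Lemma \ref{continuity}(a) gives
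$$\big|\hb(\bar W+\sqrt tG)-\Sz(\bar f+t)\big|\le\frac\delta{\sqrt t}+\frac{\delta^2}{2t}+\frac{M\delta_L}t .$$
Let $n\to\infty$ and then $L\to\infty$. \e

\begin{thebibliography}{99}
\bibitem{ABBN} S. Artstein, K. Ball, F. Barthe, A. Naor. Solution of Shannon's problem on the monotonicity of entropy. \emph{J. Amer. Math. Soc.} 17 (2004).
\bibitem{BBN} K. Ball, F. Barthe, A. Naor. Entropy jumps in the presence of a spectral gap. \emph{Duke Math. J.} 119 (2003).
\bibitem{BN} K. Ball, V. H. Nguyen. Entropy jumps for isotropic log-concave random vectors and spectral gap. \emph{Studia Math.} 213 (2012).
\bibitem{Barron} A. R. Barron. Entropy and the central limit theorem. \emph{Ann. Probab.} 14 (1986).
\bibitem{Brown} L. D. Brown. A proof of the central limit theorem motivated by the Cram\'er--Rao inequality. In \emph{Statistics and Probability: Essays in Honor of C. R. Rao}, North-Holland, 1982.
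\bibitem{CS} E. Carlen, A. Soffer. Entropy production by block variable summation and central limit theorems. \emph{Comm. Math. Phys.} 140 (1991).
\bibitem{DCT} A. Dembo, T. Cover, J. Thomas. Information theoretic inequalities. \emph{IEEE Trans. Inform. Theory} 37 (1991).
\bibitem{DF} \emph{A dimension-free bound for the entropic central limit theorem.} arXiv:2612.22618 (2026).
\bibitem{ELS} R. Eldan, J. Lehec, Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the F\"ollmer process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56 (2020).
\bibitem{EM} R. Eldan, D. Mikulincer. Stability of the Shannon--Stam inequality via the F\"ollmer process. \emph{Probab. Theory Related Fields} 177 (2020).
\bibitem{EGK} N. El Fartass, L. Gavalakis, I. Kontoyiannis. $L^1$ stability of the entropy power inequality in $\R^d$ without moment assumptions. arXiv:2611.27790 (2026).
\bibitem{GK} L. Gavalakis, I. Kontoyiannis. Conditions for equality and stability in Shannon's and Tao's entropy power inequalities. arXiv:2509.14021 (2025).
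\bibitem{GN} Y. Geng, C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. \emph{IEEE Trans. Inform. Theory} 60 (2014).
\bibitem{Gordin} M. I. Gordin. The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188 (1969).
\bibitem{JB} O. Johnson, A. Barron. Fisher information inequalities and the central limit theorem. \emph{Probab. Theory Related Fields} 129 (2004).
\bibitem{LMP} E. Lindenstrauss, D. Meiri, Y. Peres. Entropy of convolutions on the circle. \emph{Ann. of Math.} 149 (1999).
\bibitem{MYYZ} Z.-M. Ma, L.-Q. Yao, S. Yuan, H.-Z. Zhang. Entropic conditional central limit theorem and Hadamard compression. \emph{Ann. Appl. Probab.} 36 (2026).
\bibitem{Marton} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24 (1996).
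\bibitem{PW} M. Peligrad, W. B. Wu. Central limit theorem for Fourier transforms of stationary processes. \emph{Ann. Probab.} 38 (2010).
\bibitem{PoW} Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62 (2016).
\bibitem{Rokhlin} V. A. Rokhlin. Lectures on the entropy theory of measure-preserving transformations. \emph{Russian Math. Surveys} 22 (1967).
\bibitem{RS} V. A. Rokhlin, Ya. G. Sinai. Construction and properties of invariant measurable partitions. \emph{Dokl. Akad. Nauk SSSR} 141 (1961).
\bibitem{Shannon} C. E. Shannon. A mathematical theory of communication. \emph{Bell System Tech. J.} 27 (1948).
\bibitem{Stam} A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2 (1959).
\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New.} Springer, 2009.
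\bibitem{YY} L. Yao, S. Yuan. Entropy jump and entropic central limit theorem for independent sum. arXiv:2402.08953 (2024).
\end{thebibliography}
\end{document}
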